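# The Price of Binning in Quickest Change Detection with an Unknown Monotone Likelihood Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quickest change detection from binned i.i.d. observations is studied when the pre-change distribution is known and continuous, and the post-change likelihood ratio is unknown but monotone. The price of a test is the largest factor, over all such changes, by which its worst-case delay exceeds the optimal delay for a known post-change distribution at the same average run length $\gamma$. The smallest price attainable with $N$ fixed interval bins is determined up to universal constants, for all $N\ge2$ and $\gamma\ge16$. It is of order $\gamma^{1/N}$ for $N\le\sqrt{\log\gamma}$, and of order $\sqrt{\log\gamma/\log\log\gamma}$ for $N\ge\log\gamma$. Bins that are equally spaced on the logit scale attain it. For the equiprobable bins of Lau, Tay and Veeravalli, the smallest price is of order $\sqrt{\gamma/N}+\sqrt{\log\gamma/\log\log\gamma}$. Thus of order $\gamma\log\log\gamma/\log\gamma$ equiprobable bins are needed to match $\log\gamma$ well-placed ones. It is also shown that no fixed memoryless quantizer with $N$ outputs, even a randomized one, has a price of smaller order than $\gamma^{1/N}/\log\gamma$.

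## I. Introduction

In quickest change detection (QCD), an observer watches a sequence whose distribution changes at an unknown time. The observer must raise an alarm soon after the change, while keeping the average run length (ARL) to a false alarm above a level $\gamma$. When the post-change distribution is unknown, Lau, Tay and Veeravalli [1] proposed to record only which of $N$ bins each observation falls into, with bins of equal pre-change probability. Their analysis fixes a post-change distribution and lets $\gamma\to\infty$.

In use, $\gamma$ is fixed first and any change may then occur. In this paper, we ask how much delay the bins can cost at a given $\gamma$, and how far this cost can be reduced by better bins and better tests. Some restriction on the change is needed, since otherwise $N$ bins always cost a factor of order at least $\gamma/N$ (Section V-C). We assume that the likelihood ratio is monotone. This covers shifts of a log-concave density, one-parameter exponential families in their natural statistic, and one-sided contaminations of these. Every such change satisfies the distinguishability assumption of [1] for all $N\ge2$.

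### A. Related Works

For a known post-change distribution, the CuSum test [2] is optimal under Lorden's criterion [3], [4]. For an unknown one, first-order optimality as $\gamma\to\infty$ has been proved for parametric families [5], for smooth densities [6], and for parametric families observed through an adaptive one-bit threshold [7]. These results do not compare delays uniformly over all changes at a fixed $\gamma$.

Quantization for two *known* hypotheses is well understood [8]–[10]. Kazemi, Pensia and Jog [10] showed, for discrete distributions, that $N$ levels increase the sample complexity $n^*$ by a factor $O(\max\{1,(\log n^*)/N\})$. Their quantizer depends on the alternative. We show that the factor becomes polynomial when one quantizer must serve every monotone alternative.

Geometrically shrinking bins for monotone densities are due to Birgé [11]; see [12] for their use in testing. Those works choose enough bins to reach a given additive error. We need a multiplicative comparison of divergences that holds with as few as two bins. That equiprobable cells can be a poor choice for heavy-tailed alternatives is known for the chi-squared test [13].

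Wei, Wainwright and Guntuboyina [14] showed that the squared testing radius of the monotone cone in $\mathbb R^d$ is of order $\sqrt{\log d}$. The square root in our price for unbinned data is the counterpart of this. Comparison with an informed oracle was studied for uniformity tracking in [15]. Our proofs use Lai's window argument [5], the second-moment method with a sparse prior [16], and a concentration inequality of Agrawal [17].

### B. Our Contributions

We take the pre-change distribution to be known and continuous, the likelihood ratio to be monotone, and the bins to be fixed over time. Our results are the following.

1. We find the order of the smallest price over all partitions into $N$ intervals and all tests, uniformly in $N$ and $\gamma$ (Theorem 1). An explicit test on logit-spaced bins attains it.
2. We find the order of the smallest price for equiprobable bins (Theorem 2). The lower bound applies to the BG-CuSum test of [1] and to any other test on the same bins.
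3. We show that the exponent $1/N$ cannot be improved by bins that are not intervals, or by randomized quantization (Theorem 3).

To our knowledge, the dependence of the price on the number and position of the bins was not previously known. We have not optimized the constants.

Section II formulates the problem, and Section III presents the test. Section IV gives the lower bounds and the main theorems. Section V gives examples, and Section VI concludes. Proofs are in the appendices.

*Notations:* Logarithms are natural, and $b=\log\gamma$ with $\gamma\ge16$. We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$, and $A\asymp B$ if also $B\lesssim A$. The inner product and norm of $L^2(0,1)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We put $\operatorname{logit}u=\log(u/(1-u))$. The symbols $\mathbb P_\nu,\mathbb E_\nu$ refer to a change at time $\nu$, and $\nu=\infty$ means no change.

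## II. Problem Formulation

Let $X_1,X_2,\dots$ be independent. For $t<\nu$, $X_t$ has a known continuous distribution function $F$. For $t\ge\nu$, its likelihood ratio with respect to $F$ is $g(F(x))$. We work with $U_t=F(X_t)$, which is uniform on $(0,1)$ before the change and has density $g$ after it.

**Assumption 1.** The density $g$ belongs to the set $\mathcal M$ of non-uniform densities on $(0,1)$ that are nondecreasing or nonincreasing.

For $g\in\mathcal M$, the function $t\mapsto\int_0^t(g-1)$ is convex or concave, and is nonzero throughout $(0,1)$. Hence any partition into two or more intervals distinguishes $g$ from the uniform density.

Stopping times $\tau\ge1$ may be randomized, and $\mathcal F_t$ denotes the history up to time $t$. As in [3], let

$$
\mathrm{ARL}(\tau)=\mathbb E_\infty[\tau],\qquad 
\mathrm{WADD}_g(\tau)=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E_\nu[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}].
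$$

The optimal delay for an observer who knows $g$ and sees the unbinned data is

$$
W(g)=\inf\{\mathrm{WADD}_g(\tau):\mathrm{ARL}(\tau)\ge\gamma\}\ge1 .
$$

**Definition 1.** An *$N$-level quantizer* $Q$ consists of measurable functions $Q_1,\dots,Q_N\ge0$ on $(0,1)$ with sum one. Independently at each time, it outputs $j$ with probability $Q_j(U_t)$. A *partition* $\Pi$ is a quantizer whose $Q_j$ are the indicators of consecutive intervals $I_1,\dots,I_N$, called bins. The logits $x_1<\dots<x_{N-1}$ of the interior endpoints are its *thresholds*. We write $p_j=\int Q_j$ and $q_j=\int gQ_j$, and discard outputs with $p_j=0$.

**Definition 2.** The *price* of a stopping time $\tau$ with $\mathrm{ARL}(\tau)\ge\gamma$ is

$$
\rho(\tau)=\sup_{g\in\mathcal M}\frac{\mathrm{WADD}_g(\tau)}{W(g)}\ge1 .
$$

Let $R(Q)$ be the infimum of $\rho(\tau)$ over such $\tau$ that observe only the outputs of $Q$. Let $R_N$ be the infimum of $R(\Pi)$ over partitions with at most $N$ bins. Let $R_\infty$ be the infimum of $\rho(\tau)$ when $\tau$ observes the $U_t$ themselves.

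The bins and the test may depend on $\gamma$, but not on $g$. No limit is placed on memory or computation.

## III. Test Statistic Based on Logit Binning

Consider a partition with $k$ bins of masses $p=(p_j)$, and a block of $n$ observations with bin counts $c_j$. The generalized log-likelihood ratio of the block is

$$
T=\sum_{j=1}^k c_j\log\frac{c_j}{np_j}.
$$

Let $\mu_n(p)$ be its mean when there is no change, and let $\ell_n=\log(\gamma/n)$. We say that the block *rejects* on this partition if

$$
T\ge\mu_n(p)+16\big(\sqrt{k\ell_n}+\ell_n\big). \tag{1}
$$

Given a partition $\Pi$ with $N$ bins, let $\Pi^\circ$ be the coarser partition that keeps only the thresholds $x_1$ and $x_{N-1}$. For each $n\in\{1,2,4,\dots\}$ with $n\le\gamma/16$, divide time into consecutive blocks of length $n$. The stopping time $\tau_\Pi$ is the first time that a completed block rejects on $\Pi$ or on $\Pi^\circ$, or time $\lceil2\gamma\rceil$ if that comes first.

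The deadline serves only to handle changes that are too weak for the blocks to detect. Each observation updates $O(\log\gamma)$ counts.

**Proposition 1.** *Let $N\ge2$ and $w\ge1$. Suppose that $x_1\le0\le x_{N-1}$ and that $1\le x_{j+1}-x_j\le w$ for $1\le j\le N-2$. Let $V\ge2$ satisfy*

$$
V\ge e^{w/2}\sqrt{1+N/\log V}\qquad\text{and}\qquad V^2\ge\gamma\max\{p_1,p_N\}. \tag{2}
$$

*Then $\mathrm{ARL}(\tau_\Pi)\ge\gamma$ and $\rho(\tau_\Pi)\lesssim V$.*

*Proof:* See Appendix B. ∎

Condition (2) shows three costs: the widest gap between thresholds, the number of bins to be pooled, and the mass of the end bins. The first and third are balanced by the *logit partition*, whose thresholds are

$$
x_j=\Big(\frac{2j}{N}-1\Big)\log\gamma,\qquad j=1,\dots,N-1. \tag{3}
$$

## IV. The Price of Binning

The results of this section are proved in Appendix C.

### A. Lower bounds for a given partition

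None of the three costs is an artifact of our test.

**Proposition 2.** *Let $\mathrm{ARL}(\tau)\ge\gamma$ and $\rho(\tau)\le\rho$, where $e^{24}\le\rho\le\sqrt\gamma$. Put $\Lambda=\log\rho$ and $L=b-2\Lambda$.*

1. *If $\tau$ observes only a partition with thresholds $x_1<\dots<x_{N-1}$, then $x_1\le-L+4$ and $x_{N-1}\ge L-4$.*
2. *Suppose in addition that $[-L,L]$ contains $m\ge1$ points that are pairwise at least $1$ apart, each at distance at least $d\ge0$ from every threshold. Then $\rho\gtrsim e^d\sqrt{1+m/\Lambda}$.*
3. *Whatever $\tau$ observes, $\rho\gtrsim\sqrt{b/\Lambda}$.*

Part 1 uses a rare extreme contamination. Parts 2 and 3 use likelihood ratios with small jumps at randomly chosen points.

### B. Optimal bins

For $N\ge2$, define

$$
\Lambda_N=\log N+\frac{\log\gamma}{N},\qquad \Phi(N)=\gamma^{1/N}\sqrt{1+\frac{N}{\Lambda_N}} .
$$

**Theorem 1.** *For all $\gamma\ge16$ and $2\le N\le\infty$,*

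$$
R_N\asymp\Phi(M),\qquad M=\min\{N,\lceil\log\gamma\rceil\}.
$$

*The upper bound is attained by $\tau_\Pi$ on the logit partition with $M$ bins. In particular, $R_N\asymp\gamma^{1/N}$ for $N\le\sqrt{\log\gamma}$, and $R_N\asymp R_\infty\asymp\sqrt{\log\gamma/\log\log\gamma}$ for $N\ge\log\gamma$.*

### C. Equiprobable bins

**Theorem 2.** *Let $E_N$ be the partition into $N\ge2$ intervals of equal mass. For all $\gamma\ge16$,*

$$
R(E_N)\asymp\sqrt{\frac\gamma N}+\sqrt{\frac{\log\gamma}{\log\log\gamma}} .
$$

For fixed $N$, equiprobable bins thus have the same exponent $1/2$ as a single threshold at the median. Three logit bins already have exponent $1/3$.

### D. Arbitrary quantizers

A bin that is not an interval can contain parts of both tails, and so might do the work of two. This does not improve the exponent.

**Theorem 3.** *For all $\gamma\ge16$ and $N\ge2$, every $N$-level quantizer $Q$ satisfies*

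$$
R(Q)\gtrsim\frac{\gamma^{1/N}}{\log\gamma}.
$$

The proofs use the delay criterion only through Lemma A.1 and through upper bounds on the WADD. Hence all three theorems also hold for Pollak's criterion $\sup_\nu\mathbb E_\nu[\tau-\nu+1\mid\tau\ge\nu]$ [18].

## V. Examples

### A. A Gaussian mixture

The loss from equiprobable bins occurs in familiar models. Let the pre-change distribution be $\mathcal N(0,1)$, with upper $1/\gamma$ quantile $z$. Let the post-change distribution be

$$
(1-\delta)\mathcal N(0,1)+\delta\,\mathcal N(z,1),\qquad \delta=(\gamma N)^{-1/2}.
$$

Its likelihood ratio is increasing. Stopping at the first $X_t>z$ has ARL $\gamma$ and delay at most $2/\delta=2\sqrt{\gamma N}$. On $N$ equiprobable bins, $\sum_j(q_j-p_j)^2/p_j\le N\delta^2=1/\gamma$. By Lemma A.2, every test on these bins with ARL at least $\gamma$ has delay above $\gamma/16$. For $\gamma=10^8$ and $N=16$, the two bounds are $8\times10^4$ and $6.25\times10^6$.

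### B. Choice of $N$

Theorems 1 and 2 give the following orders, with $b=\log\gamma$.

| Number of bins | Best intervals | Equiprobable intervals |
|---|---|---|
| $2\le N\le\sqrt b$ | $\gamma^{1/N}$ | $\sqrt{\gamma/N}$ |
| $\sqrt b\le N\le b/\log b$ | $\gamma^{1/N}N/\sqrt b$ | $\sqrt{\gamma/N}$ |
| $b/\log b\le N\le b$ | $\gamma^{1/N}\sqrt{N/\log N}$ | $\sqrt{\gamma/N}$ |
| $N\ge b$ | $\sqrt{b/\log b}$ | $\sqrt{\gamma/N}+\sqrt{b/\log b}$ |

To come within a constant factor of $R_\infty$, it is necessary and sufficient to have of order $\log\gamma$ well-placed intervals. With equiprobable intervals, the corresponding number is of order $\gamma\log\log\gamma/\log\gamma$.

### C. Distinguishability alone is not enough

Take any partition with $N\ge2$ bins, and let $I$ be a bin of mass $p\ge1/N$. Let $g_0$ equal $1$ outside $I$, and let it place the mass $p$ uniformly on a subinterval $I'\subset I$ of length at most $1/\gamma$. Put

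$$
g=(1-\epsilon)g_0+\epsilon\mathbf 1_I/p,\qquad \epsilon=(\gamma N)^{-1/2}.
$$

The bins distinguish $g$ from the uniform density, but $\sum_j(q_j-p_j)^2/p_j\le1/\gamma$. By Lemma A.2, every test on them with ARL at least $\gamma$ has delay above $\gamma/16$. Stopping at the first visit to $I'$ shows that $W(g)\le2N$. Without a shape restriction, the price is therefore at least $\gamma/(32N)$.

## VI. Conclusion

For monotone likelihood ratios, we have determined up to constants the price of $N$ fixed interval bins, both for the best bins and for equiprobable ones. Logit spacing replaces the exponent $1/2$ by $1/N$, and no fixed quantizer has a smaller exponent.

Two questions remain. For quantizers that are not interval partitions, our upper and lower bounds can differ by a power of $\log\gamma$. For bins that change over time, only the bound $R_\infty$ is proved to apply.

## Appendix A: Stopping Times and Fixed-Sample Tests

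The *size* of a test is its rejection probability under the uniform density. Its *power* is its rejection probability under $g$. The first lemma is Lai's argument [5].

**Lemma A.1.** *Let $\mathrm{ARL}(\tau)\ge\gamma$ and $n\ge1$. There is a randomized test on $n$ observations, of the kind that $\tau$ observes, with size at most $n/\gamma$ and power at least $1-\mathrm{WADD}_g(\tau)/(n+1)$ for every density $g$.*

*Proof:* We may assume $n<\gamma$. There is $k\ge0$ with $\mathbb P_\infty(\tau>kn)>0$ and

$$
\mathbb P_\infty(\tau\le(k+1)n\mid\tau>kn)\le n/\gamma .
$$

Otherwise we would have $\mathbb E_\infty\tau\le n\sum_k\mathbb P_\infty(\tau>kn)<n\sum_k(1-n/\gamma)^k=\gamma$.

Simulate the first $kn$ steps under $\mathbb P_\infty$ conditioned on $\tau>kn$, and then supply the $n$ observations. Reject if $\tau$ stops during them. The power bound is Markov's inequality with $\nu=kn+1$. ∎

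For functions $h,h'$ with integral zero, define

$$
\langle h,h'\rangle_Q=\sum_j\frac{(\int hQ_j)(\int h'Q_j)}{p_j},
$$

with associated seminorm $\|\cdot\|_Q$. For unbinned data, read this as $\langle h,h'\rangle$.

Suppose that $g=1+h$ is drawn from a prior, and that a test on $n$ outputs has size $\alpha$ and average power $\beta$. Apply the Cauchy–Schwarz inequality to the mixture likelihood ratio. With $h'$ an independent copy of $h$, this gives

$$
\beta^2/\alpha\le\mathbb E(1+\langle h,h'\rangle_Q)^n\le\mathbb E\exp(n\langle h,h'\rangle_Q). \tag{4}
$$

**Lemma A.2.** *If $\tau$ observes only $Q$, $\mathrm{ARL}(\tau)\ge\gamma$, and $\|g-1\|_Q^2\le5/\gamma$, then $\mathrm{WADD}_g(\tau)>\gamma/16$.*

*Proof:* Otherwise, Lemma A.1 with $n=\lfloor\gamma/8\rfloor$ gives a test with size at most $1/8$ and power at least $1/2$. Then (4) gives $2\le e^{5/8}$, which is false. ∎

We will also use the following fact. Suppose that a rule stops whenever one of the consecutive blocks of length $n$ rejects, and that each post-change block rejects with probability at least $1/2$. A full post-change block begins within $n-1$ steps of the change, so

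$$
\mathrm{WADD}_g\le3n. \tag{5}
$$

**Lemma A.3.** *Let $g=1+h$ be a density with $|h|\le1$. If an integer $1\le n\le\gamma/e$ satisfies $n\|h\|^2\ge16\log(\gamma/n)$, then $W(g)\le3n$.*

*Proof:* Put $s=n\|h\|^2\ge16$, and reject a block if $\sum_i h(U_i)\ge s/2$. Under the uniform density, $\mathbb Ee^{h(U)/4}\le e^{\|h\|^2/16}$. The size is therefore at most $e^{-s/16}\le n/\gamma$, and repeating the test gives an ARL of at least $\gamma$.

Under $g$, the sum has mean $s$ and variance at most $2s$. The power is thus at least $1-8/s\ge1/2$, and (5) applies. ∎

## Appendix B: Proof of Proposition 1

We use the following result [17, Corollaries 1.7 and 1.9]. If $T$ is computed from $n$ i.i.d. draws from $p$ on $k$ cells, then for all $y\ge0$,

$$
\mathbb P(T\ge\mu_n(p)+y)\le\exp\Big(-\min\Big\{\frac{y^2}{24k},\frac y8\Big\}\Big),\qquad \operatorname{Var}T\le8k. \tag{6}
$$

### A. A truncated divergence

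For $\lambda\ge2$, define

$$
\kappa_\lambda(y)=\min\{\log(1+y),\lambda\}\ \ (y\ge0),\qquad 
\Psi_\lambda(y)=|y|\,\kappa_\lambda(|y|),\qquad 
J_\lambda(g)=\int_0^1\Psi_\lambda(g-1).
$$

We omit $\lambda$ when it is fixed. The function $\kappa$ is concave and nondecreasing, with $\kappa(y)\le y$. For $|y|\le1$ we have $y^2/2\le\Psi(y)\le y^2$.

Let $g_\Pi$ be the density equal to $q_j/p_j$ on $I_j$.

**Lemma B.1.** *Let $U$ have density $g$, and let $Y=\min\{\log g(U),\lambda\}$ and $J=J_\lambda(g)$. Then*

$$
J/2\le\mathbb EY\le2J,\qquad \mathbb EY^2\le2\lambda J,\qquad \mathbb P(\log g(U)>\lambda)\le2J/\lambda .
$$

*Proof:* Put $h=g-1$, and view $Y$ as a function on $(0,1)$. Then $\mathbb EY=\int(gY-h)$.

Where $h<0$, we have $h^2/2\le gY-h\le h^2$ and $gY^2\le h^2$.

Where $h\ge0$, we have $Y=\kappa(h)\le h$. Hence $gY-h\le\Psi(h)$ and $gY^2\le(1+\lambda)\Psi(h)$. Also $gY-h\ge\Psi(h)/2$, because $(1+h/2)\log(1+h)\ge h$ and $\lambda\ge2$.

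Finally, where $g>e^\lambda$, we have $g\le2h=2\Psi(h)/\lambda$. Integrating these inequalities proves the lemma. ∎

The next lemma is a version of the sample complexity lower bound in [9], [10]. The quantity $J_\lambda$ plays the role of their Hellinger divergence.

**Lemma B.2.** *Let $m=\lceil2W(g)\rceil$ and $\lambda=\log(\gamma/m)$. If $\lambda\ge3$, then $mJ_\lambda(g)\ge\lambda/50$.*

*Proof:* Since $W(g)<(m+1)/2$, Lemma A.1 gives a test on $m$ observations with size at most $e^{-\lambda}$ and power at least $1/2$.

Suppose that $mJ_\lambda(g)<\lambda/50$, and apply Lemma B.1 under $g$. With probability at least $0.96$, no $\log g(U_i)$ exceeds $\lambda$. By Chebyshev's inequality, $\sum_iY_i>\lambda/2$ has probability at most $0.04/0.46^2<0.19$.

So the log-likelihood ratio exceeds $\lambda/2$ with probability below $0.23$. The power is then below $0.23+e^{\lambda/2}e^{-\lambda}<1/2$, a contradiction. ∎

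### B. The divergence retained by the bins

Let $d_j$ be the distance from $0$ to $\operatorname{logit}I_j$. The logistic density lies between $e^{-|x|}/4$ and $e^{-|x|}$, and each $\operatorname{logit}I_j$ has length at least $1$. Hence

$$
e^{-d_j}/7\le p_j\le e^{-d_j}.
$$

For $1<j<N$, we have $d_{j\pm1}\le d_j+w$ and $d_{j-1}+d_{j+1}\le|x_{j-1}|+|x_j|\le2d_j+w$. With $r=7e^{w/2}$, it follows that

$$
p_j\le r^2p_{j\pm1},\qquad p_j^2\le r^2p_{j-1}p_{j+1}. \tag{7}
$$

On each side of $0$, the numbers $d_j$ are at least $1$ apart. Summing geometric series gives, for every $n$,

$$
\sum_j\min\{\sqrt{np_j},\,1/(np_j)\}\lesssim1. \tag{8}
$$

This also holds for $\Pi^\circ$, which has at most three bins.

**Lemma B.3.** *For all $g\in\mathcal M$ and $\lambda\ge2$,*

$$
J_\lambda(g)\le10rJ_\lambda(g_\Pi)+3\lambda\big(|q_1-p_1|+|q_N-p_N|\big).
$$

*Proof:* By reflection, assume that $h=g-1$ is nondecreasing. Let $h_j$ be its average on $I_j$ and put $a_j=p_j\Psi(h_j)$, so that $J_\lambda(g_\Pi)=\sum_ja_j$.

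Fix $1<j<N$. Let $A=\max\{-h_{j-1},0\}\le1$ and $B=\max\{h_{j+1},0\}$, so that $-A\le h\le B$ on $I_j$. Let $P_+$ and $P_-$ be the integrals over $I_j$ of the positive and negative parts of $h$. They differ by $p_j|h_j|$, and $P_-\le p_jA\le p_j$ and $P_+\le p_jB$. Hence

$$
P_+\le p_j(|h_j|+A),\qquad P_-\le p_j(|h_j|+\min\{B,1\})\le p_j(|h_j|+2\kappa(B)).
$$

Since $\kappa(A)\le A$, we obtain

$$
\int_{I_j}\Psi(h)\le P_+\kappa(B)+P_-\kappa(A)\le p_j\big[\,|h_j|\kappa(B)+|h_j|\kappa(A)+3A\kappa(B)\big]. \tag{9}
$$

For $y,z\ge0$, we have $y\kappa(z)\le r\Psi(y)+\Psi(z)/r$. Indeed, if $z\le ry$ then $\kappa(z)\le r\kappa(y)$ by concavity, and otherwise $y<z/r$. By (7), the first two terms of (9) are therefore at most $r(a_j+a_{j+1})$ and $r(a_j+a_{j-1})$.

For the third term, use (7), $A^2\le2\Psi(A)$ and $\kappa(B)^2\le\Psi(B)$ to get

$$
p_jA\kappa(B)\le r\sqrt{2a_{j-1}a_{j+1}}\le r(a_{j-1}+a_{j+1}).
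$$

The interior bins thus contribute at most $10r\sum_ja_j$.

On the end bins we use $\Psi(h)\le\lambda|h|$. Let $A'$ be the supremum of the negative part of $h$ on $I_N$. If $A'>0$, then $h\le-A'$ outside $I_N$. As $p_N\le1/2$, this gives

$$
q_N-p_N\ge(1-p_N)A'\ge p_NA'.
$$

Whether or not $A'>0$, we conclude that $\int_{I_N}|h|\le q_N-p_N+2p_NA'\le3|q_N-p_N|$. The same argument, applied to $-h(1-u)$, handles $I_1$. ∎

### C. Power of a block

**Lemma B.4.** *There is a universal constant $C_1$ with the following property. Let $\Pi'$ be $\Pi$ or $\Pi^\circ$, with $k$ bins, and let $n\le\gamma/16$. If, for some $\lambda\ge2$,*

$$
nJ_\lambda(g_{\Pi'})\ge C_1\big(\lambda+\ell_n+\sqrt{k\ell_n}\big),
$$

*then a post-change block of length $n$ rejects on $\Pi'$ with probability at least $1/2$.*

*Proof:* Let $p,q$ refer to $\Pi'$, and write $J=J_\lambda(g_{\Pi'})$. We first show that

$$
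\mu_n(p)-\mu_n(q)\le nJ/8+O(1). \tag{10}
$$

Let $\omega(y)=(1+y)\log(1+y)-y\ge0$. For $Z\sim\mathrm{Bin}(n,s)$, put $\beta(s)=ns\,\mathbb E\,\omega(Z/(ns)-1)$, with $\beta(0)=0$. Then $\mu_n(p)=\sum_j\beta(p_j)$.

For $y\ge-1$,

$$
\omega(y)\le y^2,\qquad 0\le\omega(y)-y^2/2+y^3/6\le y^4/3 .
$$

The third and fourth central moments of $Z$ are at most $ns$ and $3(ns)^2+ns$ in absolute value. Hence

$$
\frac{1-s}2-\frac1{6ns}\le\beta(s)\le1,\qquad\text{and}\qquad \beta(s)\le\frac12+\frac2{ns}\ \text{ if } ns\ge1 .
$$

With $Z'\sim\mathrm{Bin}(n-1,s)$, Jensen's inequality also gives

$$
\beta(s)=ns\,\mathbb E\log\frac{1+Z'}{ns}\le ns\log\Big(1+\frac1{ns}\Big)\le\sqrt{ns}.
$$

We now bound $\beta(p_j)-\beta(q_j)$ in three cases.

- If $np_j<1$, it is at most $\sqrt{np_j}$.
- If $np_j\ge1$ and $q_j\ge p_j/2$, it is at most $q_j/2+3/(np_j)$.
- If $np_j\ge1$ and $q_j<p_j/2$, then $\Psi(q_j/p_j-1)\ge1/8$. The difference is at most $1\le np_j/64+16/(np_j)$, and so at most $np_j\Psi(q_j/p_j-1)/8+16/(np_j)$.

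Summing over $j$ and using (8) proves (10).

Let $T_q$ be the statistic $T$ with $q$ in place of $p$, and let $Y_i=\min\{\log g_{\Pi'}(U_i),\lambda\}$. Then

$$
T=T_q+\sum_i\log g_{\Pi'}(U_i)\ge T_q+\sum_iY_i .
$$

By the variance bound in (6), $T_q\ge\mu_n(q)-6\sqrt k$ with probability at least $3/4$. By Lemma B.1 applied to $g_{\Pi'}$, we have $\sum_iY_i\ge nJ/4$ with probability at least $1-32\lambda/(nJ)$. This is at least $3/4$ when $C_1\ge128$.

On both events, (10) gives $T\ge\mu_n(p)+nJ/8-6\sqrt k-O(1)$. This implies (1) when $C_1$ is large enough. ∎

### D. Completion of the proof

By (6), a pre-change block of length $n$ rejects on a given partition with probability at most $(n/\gamma)^2$. At most $2\gamma/n$ such blocks end before the deadline. The probability of stopping before the deadline is therefore at most $\sum_n4n/\gamma\le1/2$. Hence $\mathrm{ARL}(\tau_\Pi)\ge\gamma$.

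Fix $g\in\mathcal M$, and put $m=\lceil2W(g)\rceil\le3W(g)$. Let $K\ge600$ be a large universal constant, and let $n$ be the power of two in $[KVm,2KVm)$. It suffices to show that $\mathrm{WADD}_g(\tau_\Pi)\lesssim n$.

If $n>\gamma/16$, this follows from the deadline. Otherwise, put $\lambda=\log(\gamma/m)$ and $\ell=\ell_n$. Then $\lambda\ge\max\{3,\ell,\log V\}$ and $\ell\ge2$. By Lemmas B.2 and B.3, one of the following two cases holds.

*Case 1: $mJ_\lambda(g_\Pi)\ge\lambda/(1000r)$.* By (2),

$$
nJ_\lambda(g_\Pi)\ge\frac{K\lambda}{7000}\sqrt{1+\frac N{\log V}}\ge\frac K{7000}\sqrt{\lambda^2+N\lambda}.
$$

For large $K$, Lemma B.4 applies to $\Pi$.

*Case 2: $|q_j-p_j|\ge1/(600m)$ for $j=1$ or $j=N$.* Here $n|q_j-p_j|\ge KV/600\ge V$. Also $np_j\le V^2e^{-\ell}$ by (2), so $|q_j/p_j-1|\ge e^\ell/V$. By concavity of $\kappa_\ell$,

$$
nJ_\ell(g_{\Pi^\circ})\ge\frac{KV}{600}\kappa_\ell(e^\ell/V)\ge\frac K{600}\kappa_\ell(e^\ell)=\frac{K\ell}{600}.
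$$

For large $K$, Lemma B.4 applies to $\Pi^\circ$, with $\ell$ in place of $\lambda$.

In both cases, (5) gives $\mathrm{WADD}_g(\tau_\Pi)\le3n$. ∎

## Appendix C: Proofs of Results in Section IV

For $x\in\mathbb R$, define the nondecreasing step function

$$
\varphi_x(u)=\begin{cases}e^{x/2},&\operatorname{logit}u>x,\\-e^{-x/2},&\operatorname{logit}u\le x.\end{cases}
$$

Direct calculation gives

$$
\int\varphi_x=0,\qquad|\varphi_x|\le e^{|x|/2},\qquad\langle\varphi_x,\varphi_y\rangle=e^{-|x-y|/2}.
$$

This is the classical Ornstein–Uhlenbeck covariance of the standardized empirical process [19].

For a partition $\Pi$, let $\mathcal T(y)$ consist of the nearest threshold on each side of $y$, where one exists. Averaging $\varphi_y$ over the bins gives $\sum_{x\in\mathcal T(y)}c_x\varphi_x$ with $c_x\ge0$. Taking the inner product with $\varphi_x$ shows that $c_x\le e^{-|y-x|/2}$. Therefore

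$$
0\le\langle\varphi_y,\varphi_{y'}\rangle_\Pi\le\sum_{x\in\mathcal T(y)}e^{-(|y-x|+|x-y'|)/2}. \tag{11}
$$

### A. Proof of Proposition 2

For part 1, let $\delta=16\rho/\gamma<1$ and $\eta=\min\{p_N,1/\gamma\}$. Take

$$
g=1-\delta+(\delta/\eta)\mathbf 1_{(1-\eta,1)}\in\mathcal M .
$$

Stopping at the first $U_t>1-\eta$ shows that $W(g)\le1/\delta$. Thus $\mathrm{WADD}_g(\tau)\le\gamma/16$, and Lemma A.2 gives

$$
5/\gamma<\|g-1\|_\Pi^2=\delta^2(1-p_N)/p_N=\delta^2e^{x_{N-1}} .
$$

Hence $x_{N-1}\ge L-4$. The bound on $x_1$ follows by reflection.

For parts 2 and 3, we use the following lemma.

**Lemma C.1.** *In the setting of Proposition 2, let $\tau$ observe $Q$, which may be the unbinned data. Let $y_1,\dots,y_m\in[-L,L]$ be pairwise at least $1$ apart. Suppose that the matrix $G_{ik}=\langle\varphi_{y_i},\varphi_{y_k}\rangle_Q$ has nonnegative entries and row sums at most $\theta$. Then $\rho\theta\gtrsim\sqrt{1+m/\Lambda}$.*

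*Proof:* Put $\sigma^2=24\Lambda\rho^{3/2}/\gamma$. For $0\le z\le\sigma$ and $\xi\in\{0,1\}^m$, let $h=z\sum_i\xi_i\varphi_{y_i}$. This function is nondecreasing, and since $\rho\ge e^{24}$,

$$
|h|\le6\sigma e^{L/2}=(864\Lambda\rho^{-1/2})^{1/2}\le1 .
$$

Suppose that $\|h\|\ge\sigma$. Lemma A.3, with block length $\lceil\gamma\rho^{-3/2}\rceil$, gives $W(1+h)\le6\gamma\rho^{-3/2}$. So $\mathrm{WADD}_{1+h}(\tau)\le6\gamma\rho^{-1/2}$.

Let $n=\lfloor12\gamma\rho^{-1/2}\rfloor$, so that $n\sigma^2\le288\Lambda\rho$. Lemma A.1 gives a single test with size at most $12\rho^{-1/2}$ and power at least $1/2$ against all such $h$. By (4), every prior on these functions with $\mathbb P(\|h\|\ge\sigma)\ge1/2$ satisfies

$$
\mathbb E\exp(n\langle h,h'\rangle_Q)\ge\rho^{1/2}/192\ge\rho^{1/4}. \tag{12}
$$

The point mass at $h=\sigma\varphi_{y_1}$ gives $288\Lambda\rho\theta\ge\Lambda/4$. This proves the lemma when $m<\Lambda$.

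Now let $m\ge\Lambda$. Take the $\xi_i$ to be independent Bernoulli variables with parameter $\pi=\frac13\sqrt{\Lambda/m}$. Put $s=\pi m\ge8$ and $z^2=2\sigma^2/s$, and write $|\xi|=\sum_i\xi_i$. We have $\|h\|^2\ge z^2|\xi|$, and $\mathbb P(|\xi|<s/2)\le4/s\le1/2$. So (12) applies.

Suppose that $nz^2\theta\le1/2$. Given $\xi$, the numbers $v_k=nz^2\sum_i\xi_iG_{ik}$ lie in $[0,1/2]$ and have sum at most $|\xi|/2$. Using $e^v-1\le2v$ on $[0,1]$ twice, we obtain

$$
\mathbb E\exp(n\langle h,h'\rangle_Q)=\mathbb E\prod_k\big(1+\pi(e^{v_k}-1)\big)\le\mathbb Ee^{\pi|\xi|}\le e^{2\pi^2m}=\rho^{2/9}.
$$

This contradicts (12). Hence $1/2<nz^2\theta\le576\Lambda\rho\theta/s$, which gives $\rho\theta\gtrsim\sqrt{m/\Lambda}$. ∎

In part 2, every threshold $x$ satisfies $\sum_ke^{-|x-y_k|/2}\le2e^{-d/2}/(1-e^{-1/2})$. By (11), the row sums are at most $\theta=11e^{-d}$, and Lemma C.1 applies.

In part 3, we may let $\tau$ observe the unbinned data. Take $m=\lfloor2L\rfloor+1$ points with unit spacing, and $\theta=6$. Lemma C.1 applies, and $1+m/\Lambda\ge b/(2\Lambda)$. ∎

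### B. Proof of Theorem 1

We first note that

$$
\Lambda_N/16\le\log\Phi(N)\le\Lambda_N. \tag{13}
$$

The upper bound holds because $1+N/\Lambda_N\le N^2$. For the lower bound, if $\Lambda_N\le2b/N$ then $\log\Phi(N)\ge\Lambda_N/2$. Otherwise $\Lambda_N<2\log N$, and $1+N/\Lambda_N\ge N^{1/4}$, so $\log\Phi(N)\ge(\log N)/8$.

We also have $\Phi(M)\lesssim\sqrt\gamma$, and $\Phi(M)\asymp\sqrt{b/\log b}$ when $N\ge b/15$.

*Upper bound.* The logit partition with $M$ bins has $w=2b/M\ge1$ and $p_1=p_M\le\gamma^{2/M-1}$. By (13), $V=4\Phi(M)$ satisfies (2). Proposition 1 then gives the bound.

*Lower bound.* Let $\mathrm{ARL}(\tau)\ge\gamma$, and put $\rho=\max\{\rho(\tau),e^{24}\}$. Since $\rho\le e^{24}\rho(\tau)$, it suffices to bound $\rho$ from below. We may assume that $\rho\le\sqrt\gamma$.

Part 3 of Proposition 2 gives $\rho\gtrsim\sqrt{b/\log b}$, because either $\Lambda\le\log b$ or $\rho>b$. This settles all $N\ge b/15$, including $N=\infty$.

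Now let $N<b/15$. By adding thresholds, we may assume that there are exactly $N$ bins. We may also assume that $\rho\le\Phi(N)$, so that $\Lambda\le\Lambda_N$ by (13).

If $N=2$, part 1 gives $L\le4$, and hence $\rho\gtrsim\sqrt\gamma$.

If $N\ge3$, put $d=b/N-15>0$. Consider the points of $[-L,L]$ within distance $d$ of a threshold. By part 1, each outer threshold accounts for length at most $d+4$. Each of the other $N-3$ thresholds accounts for at most $2d$. Since $L\ge b-2\Lambda_N$, the remaining set has length at least

$$
2L-2(N-2)d-8\ge30(N-2)-4\log N-8\ge2N .
$$

A greedy choice gives $N$ points of this set that are pairwise at least $1$ apart. Part 2 then yields

$$
\rho\gtrsim e^d\sqrt{1+N/\Lambda}\gtrsim\Phi(N).\qquad∎
$$

### C. Proof of Theorem 2

Define $\rho$ as above. If $\rho\le\sqrt\gamma$, part 1 of Proposition 2 gives $\log(N-1)\ge b-2\Lambda-4$. In every case, therefore, $\rho\gtrsim\sqrt{\gamma/N}$. The second term follows from $R(E_N)\ge R_\infty$.

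For the upper bound, we merge bins. If $N=2$, no merging is needed. For $N\ge3$, let $j=\lceil N/\gamma\rceil$, and retain only the thresholds from $\operatorname{logit}(j/N)$ to $\operatorname{logit}(1-j/N)$. These span a length between $\log4$ and $2b$, and consecutive ones differ by at most $\log4$.

Keep the first of them. Moving to the right, keep a threshold whenever it is at least $1$ beyond the last one kept. Then replace the last kept threshold by the right endpoint.

The resulting partition has gaps in $[1,4]$, at most $2b+2$ bins, and end bins of mass at most $1/N+1/\gamma$. Proposition 1 applies with $w=4$ and $V=C(\sqrt{\gamma/N}+\sqrt{b/\log b})$ for a large universal $C$. ∎

### D. Proof of Theorem 3

Let $\tau$ observe only $Q$, with $\mathrm{ARL}(\tau)\ge\gamma$. Put

$$
\rho=\max\{\rho(\tau),e^{24}\},\qquad\Lambda=\log\rho,\qquad D=3072\rho\Lambda,\qquad L'=b-\log(ND).
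$$

We show that $2ND\ge\gamma^{1/N}$. This suffices, because either $\rho\ge\gamma^{1/N}$ or $N\Lambda<b$. The claim is clear if $L'<0$, so assume $L'\ge0$.

*Step 1: Combinations of steps remain visible.* Let $h$ be a convex combination of at most $N$ functions $\varphi_y$ with $|y|\le L'$. Then $\|h\|^2\ge1/N$ and $|h|^2\le e^{L'}$.

Let $\tilde h$ be the positive multiple of $h$ with $\|\tilde h\|^2=D/\gamma$. By the choice of $L'$, we have $|\tilde h|\le1$. Apply Lemma A.3 with $n=\lfloor\gamma/(48\rho)\rfloor\ge\gamma/(96\rho)$. It gives $\mathrm{WADD}_{1+\tilde h}(\tau)\le3\rho n\le\gamma/16$. By Lemma A.2, $\|\tilde h\|_Q^2>1/\gamma$, and so

$$
\|h\|_Q^2\ge\|h\|^2/D\ge1/(ND). \tag{14}
$$

*Step 2: One score detects every step.* Consider the space $\{v:\sum_jp_jv_j=0\}$ with inner product $\sum_jp_jv_jv_j'$. It has dimension at most $N-1$. Map each $\varphi_y$ to the vector $(\int\varphi_yQ_j/p_j)_j$ in this space.

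The convex hull of the images with $|y|\le L'$ is compact. By Carathéodory's theorem and (14), all its points have norm at least $(ND)^{-1/2}$. Let $v$ be the unit vector in the direction of its point of least norm. If $S$ is the output of $Q$ for a uniform input $U$, then

$$
\mathbb E[v_S\,\varphi_y(U)]\ge(ND)^{-1/2}\qquad\text{for all }|y|\le L'.
$$

*Step 3: Rearrangement.* Let $v^*$ be the quantile function of $v_S$. It has integral zero and norm one, and is constant on the bins of some partition $\Pi^*$ with at most $N-1$ thresholds. For every $t$, we have $\mathbb E[v_S\mathbf 1\{U>t\}]\le\int_t^1v^*$. Hence, for $|y|\le L'$,

$$
(ND)^{-1/2}\le\langle v^*,\varphi_y\rangle\le\|\varphi_y\|_{\Pi^*}.
$$

By (11), $\|\varphi_y\|^2_{\Pi^*}\le2e^{-d(y)}$, where $d(y)$ is the distance from $y$ to the nearest threshold of $\Pi^*$. So $N-1$ intervals of radius $\log(2ND)$ cover $[-L',L']$. This gives $L'\le(N-1)\log(2ND)$, and therefore $b\le N\log(2ND)$. ∎
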